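\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Cube}{\mathsf{Cube}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\acc}{\mathrm{acc}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{Which Gowers-type averages of a quantum state\\ need its conjugate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

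\begin{document}
\maketitle

\begin{abstract}
The standard estimator for the Gowers-$3$ norm of an $n$-qubit state $\ket{\psi}$ consumes copies of the conjugate state $\ket{\psi^\star}$. This norm belongs to a family of averages, indexed by binary self-dual codes with half of their coordinates conjugated, which spans the Clifford-invariant polynomials. We determine which of these averages need the conjugate. If every indecomposable summand of the code has as many conjugated as unconjugated coordinates, then $\poly(1/\eps)$ copies of $\ket{\psi}$ alone and $n\cdot\poly(1/\eps)$ time give an estimate with error $\eps$. In every other case, $\Theta(n)$ copies are necessary and sufficient for small constant error. The dichotomy extends to linear combinations. The Gowers-$3$ norm is on the easy side, and we show that its copy complexity is $\Theta(1/\eps^2)$. The modulus of the same cube average with its conjugation signs removed is on the hard side.
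\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Gowers norms of states.} Arunachalam and Dutt~\cite{AD25} defined the Gowers-$3$ norm of an $n$-qubit state $\ket{\psi}=\sum_u f(u)\ket{u}$. In their normalization,
\begin{equation}\label{eq:gowers}
\|\psi\|_{U^3}^8=\sum_{u,h_1,h_2,h_3\in\FF_2^n}\ \prod_{\omega\in\FF_2^3}\mathcal{C}^{|\omega|}f(u+\omega\cdot h)=2^{-n}\sum_{x\in\FF_2^{2n}}\bra{\psi}W_x\ket{\psi}^4,
\end{equation}
where $\mathcal{C}$ is complex conjugation and the $W_x$ are the Weyl operators. They proved that this quantity is polynomially related to stabilizer fidelity, and deduced a tolerant tester for stabilizer states. The negative logarithm of~\eqref{eq:gowers} is the stabilizer $2$-R\'enyi entropy~\cite{LOH22}, a widely used measure of magic.

\paragraph{The conjugate state.} There are two testers in~\cite{AD25}. One estimates~\eqref{eq:gowers}, but needs copies of $\ket{\psi^\star}=\sum_u\overline{f(u)}\ket{u}$. The other uses only $\ket{\psi}$, but estimates a proxy that lies between $\|\psi\|_{U^3}^{16}$ and $\|\psi\|_{U^3}^8$. The recent survey~\cite{BCDG26} draws the same distinction. In general the conjugate is a powerful resource: a swap test estimates $|\langle\psi^\star\ket{\psi}|^2$, which takes $\Omega(2^{n/2})$ copies of $\ket{\psi}$ alone~\cite{HBK23}. However, that quantity depends on the choice of stabilizer basis, whereas~\eqref{eq:gowers} is invariant under the Clifford group. This leads us to ask
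\begin{quote}\begin{center}
\emph{Does any Clifford-invariant polynomial really need the conjugate?\\ If so, which ones, and how many copies does it save?}
\end{center}\end{quote}

\subsection{Main result}

To answer these questions we use the description of Clifford invariants by self-dual codes~\cite{NRS01,GNW21}. A \emph{pattern} is a self-dual code $T\subseteq\FF_2^E$ together with a partition $E=E^+\sqcup E^-$ of its coordinates, which we call \emph{legs}, such that
\begin{equation}\label{eq:mod4}
|c\cap E^+|\equiv|c\cap E^-|\pmod 4\qquad\text{for all }c\in T.
\end{equation}
Here and below we identify a word with its support. Let $T^{(n)}$ consist of the tuples $(u_e)_{e\in E}$ of $n$-bit strings whose $i$th bits form a word of $T$ for every $i\in[n]$, and put
\[
\Lambda_T(\psi)=\sum_{u\in T^{(n)}}\ \prod_{e\in E^+}f(u_e)\prod_{e\in E^-}\overline{f(u_e)}.
\]
For example, \eqref{eq:gowers} comes from the code of affine functions on $E=\FF_2^3$, with $E^+$ the points of even weight.

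The \emph{charge} of $T$ is $|E^+|-|E^-|$. The patterns with $|E^+|=|E^-|=k$ are the stochastic Lagrangian subspaces of~\cite{GNW21}. For $n\ge k-1$, their averages span the Clifford-invariant homogeneous polynomials of degree $k$ in $\ket{\psi}\bra{\psi}$. An \emph{invariant of degree $k$} will mean a linear combination $P=\sum_T c_T\Lambda_T$ over these patterns, with coefficients that do not depend on $n$.

A pattern is \emph{connected} if it is not a direct sum of codes on two disjoint nonempty sets of legs. Every pattern splits uniquely into connected components, and $\Lambda_T$ is the product of their averages. We call $T$ \emph{balanced} if each component has charge zero, and we write $P^{\bal}=\sum_{T\text{ balanced}}c_T\Lambda_T$. To \emph{$\eps$-estimate} a quantity is to output it within additive error $\eps\in(0,1/2)$, with probability at least $2/3$ on every input state.

\begin{theorem}\label{thm:main}
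Fix an invariant $P$ of degree $k$.
\begin{enumerate}[(i)]
\item If $P$ and $P^{\bal}$ agree on all states, then $P(\psi)$ can be $\eps$-estimated from $O_P(\eps^{-O(k)})$ copies of $\ket{\psi}$, in time $n\cdot O_P(\eps^{-O(k)})$.
\item Otherwise, there is $\eps_0>0$ such that $\eps_0$-estimating $P(\psi)$ requires $n-O_P(1)$ copies of $\ket{\psi}$, even with arbitrary collective measurements. For every $\eps$, it can be $\eps$-estimated from $n\cdot O_P(\eps^{-O(1)})$ copies.
\end{enumerate}
In particular, a single average $\Lambda_T$ can be estimated from a number of copies independent of $n$ if and only if $T$ is balanced.
\end{theorem}

With the conjugate, $O_P(1/\eps^2)$ copies always suffice~\cite[Theorem~1]{BL25}. So at small constant error the conjugate saves either a constant factor or a factor of order $n$. Both cases occur. Let
\[
\Cube(\psi)=\sum_{u,h_1,h_2,h_3\in\FF_2^n}\ \prod_{\omega\in\FF_2^3}f(u+\omega\cdot h)
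\]
be~\eqref{eq:gowers} without its conjugation signs. Then $|\Cube(\psi)|^2$ is the average of a pattern with two components, of charges $8$ and $-8$.

\begin{corollary}\label{cor:examples}
Every invariant of degree at most $7$ falls under case (i), as does $2^{-n}\sum_x\bra{\psi}W_x\ket{\psi}^{2\alpha}$ for every even $\alpha\ge2$. For large $n$, estimating the degree-$8$ invariant $|\Cube(\psi)|^2$ within $1/200$ requires at least $n-7$ copies of $\ket{\psi}$.
\end{corollary}

For the Gowers norm itself we also find the optimal dependence on $\eps$.

\begin{theorem}\label{thm:gowers}
Bell sampling on $O(1/\eps^2)$ copies of $\ket{\psi}$ suffices to $\eps$-estimate $\|\psi\|_{U^3}^8$. For small $\eps$, any algorithm needs $\Omega(1/\eps^2)$ copies, even if it may also use copies of $\ket{\psi^\star}$.
\end{theorem}

The classical post-processing in Theorem~\ref{thm:gowers} takes time exponential in $1/\eps^2$, while Theorem~\ref{thm:main}(i) achieves polynomial time with more copies. We make no claim about running time in Theorem~\ref{thm:main}(ii).

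\begin{table}[h]
\small\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Quantity & Uses $\ket{\psi^\star}$ & Copies\\ \hline
\cite{GNW21,HLK24} & $2^{-n}\sum_x\bra{\psi}W_x\ket{\psi}^{2\alpha}$, $\alpha$ odd & no & $O(1/\eps^2)$\\ \hline
\cite{HLK24,AD25} & $\|\psi\|_{U^3}^8$ & yes & $O(1/\eps^2)$\\ \hline
\cite{BL25} & every invariant & yes & $O(1/\eps^2)$\\ \hline
\emph{This work} & $\|\psi\|_{U^3}^8$ & no & $\Theta(1/\eps^2)$\\ \hline
\emph{This work} & $P=P^{\bal}$ & no & $\poly(1/\eps)$\\ \hline
\emph{This work} & $P\ne P^{\bal}$ & no & $\Theta(n)$ for small constant $\eps$\\ \hline
\end{tabular}
\caption{Copies needed to $\eps$-estimate a fixed invariant of an $n$-qubit state.}
\end{table}

The closest earlier work is that of Bittel and Leone~\cite{BL25}, who study the $|\Lambda_T|$ under the name of generalized stabilizer purities. They distinguish the patterns whose operators are unitary, which can be measured directly, from the projective ones such as~\eqref{eq:gowers}. For the latter they prove an exponential lower bound against \emph{unbiased} estimators on fewer than $n-1$ copies. Theorem~\ref{thm:main} shows that once bias is allowed, no invariant is exponentially hard, and the dividing line is balance rather than unitarity.

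Haug, Lee and Kim~\cite{HLK24} measure the stabilizer entropies of odd index without the conjugate, and leave even indices as an open problem. Stratton~\cite{Str25} handles all integer indices at a cost that grows with the dimension. Corollary~\ref{cor:examples} solves this problem. We have not found the general classification question in the literature. Finally, the algorithms that learn stabilizer decompositions (see~\cite[Section~2.3]{BCDG26}) offer another route to bounds polynomial in $n$, but a learning algorithm cannot use fewer than $\Omega(n)$ copies.

\subsection{A warm up result}

\subsubsection{The Gowers norm from odd moments}
Let $M(x)=\bra{\psi}W_x\ket{\psi}^2$, and let $p_\Psi=2^{-n}M$ be the characteristic distribution. Then $\|\psi\|_{U^3}^8=\Exp_{p_\Psi}[M]$, while the first row of the table gives access to $\Exp_{p_\Psi}[M^{2j}]$ for all $j$. Approximating $|t|$ by an even polynomial of degree $O(1/\eps)$ therefore gives an estimator whose cost does not depend on $n$. The coefficients of this polynomial are exponentially large, so estimating the moments one at a time costs $2^{O(1/\eps)}$ copies. To prove Theorem~\ref{thm:gowers} we compute all the moments from one pool of Bell samples and show that their errors cancel. Approximation followed by unbiased estimation is a standard method for nonsmooth functionals~\cite{LNS99,WY16}. What we add is a variance bound that does not grow with the number of Weyl operators.

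\subsubsection{Challenges in going beyond the Gowers norm}
This argument leaves three difficulties.
\begin{enumerate}[(i)]
\item The estimator is a sum over all subsets of the samples, so it is not efficient.
\item The argument ignores the small Pauli coefficients of $\ket{\psi}\bra{\psi}$, which is not always harmless. In a superposition of two unrelated stabilizer states, the relative phase is stored in exponentially small coefficients, and $|\Cube|$ depends on that phase.
\item Deleting small Pauli coefficients can make the trace norm of a state very large. Hence the deletions cannot simply be made one copy after another.
\end{enumerate}

\subsection{Importance sampling, connectivity and hidden phases}

\paragraph{Balanced patterns.} We expand a few copies of $\ket{\psi}\bra{\psi}$ in the Pauli basis, chosen so that what remains of $\Lambda_T$ is the expectation of a unitary. We then evaluate the expansion by importance sampling from the Weyl distribution $q_\Psi$, which Bell difference sampling provides. Two things make this possible. The first is the inequality
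\[
\sum_x \frac{p_\Psi(x)^2}{q_\Psi(x)}\,M(x)\le 1,
\]
which says that $q_\Psi$ does not neglect the large Pauli coefficients. The second is an algorithm that estimates $2^nq_\Psi(z)$ at any given $z$, by solving a linear system in the commutation matrix of the samples. The case $z=0$ is already the Gowers norm.

To discard the small coefficients we use a Cauchy--Schwarz argument along a minimal codeword, which involves only Hilbert--Schmidt norms. This codeword must contain both legs of the copy being expanded, and this is where balance enters. A matroid argument chooses the legs so that a suitable codeword exists at every step.

\paragraph{Unbalanced patterns.} On a superposition of random quadratic phase states, the average of a connected pattern is essentially a sum over the branches. A component of nonzero charge therefore sees the relative phases. We show that $n-O(1)$ copies are needed to see these phases at all. For the matching upper bound we learn $\ket{\psi}$ up to small error in the Gowers norm, using the inverse theorem of~\cite{AD25}.

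\subsection{Discussion and open questions}

\textbf{Outlook.} The conjugation signs in~\eqref{eq:gowers} might appear to be the reason why $\ket{\psi^\star}$ is needed. In fact they make the pattern balanced, and so they are the reason why it is not needed. Among polynomial invariants, the only obstruction to estimation from constantly many copies is sensitivity to the phases between unrelated stabilizer branches.

\textbf{Further questions.}
\begin{enumerate}
\item \textbf{Copies and time together.} Can $O(1/\eps^2)$ copies and polynomial time be achieved by a single estimator for the Gowers norm?
\item \textbf{The exponent.} Does every balanced pattern have copy complexity $O_T(1/\eps^2)$? What is the right joint dependence on $n$ and $\eps$ for the other patterns?
\item \textbf{Qudits.} What is the analogous classification in odd prime dimension?
\end{enumerate}

\section{Preliminaries}

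\subsection{Notation and Fourier analysis}
Let $N=2^n$. Running time counts elementary gates, arithmetic operations and biased coin flips. For a function $F$ on $\FF_2^{2n}$ we write
\[
\int F=\frac1N\sum_{x\in\FF_2^{2n}}F(x).
\]
All norms $\|F\|_p$ and all probability densities refer to this measure. Let $[x,y]$ be the symplectic inner product, put $\chi_y(x)=(-1)^{[x,y]}$, and define
\[
(\calF F)(y)=\int F\chi_y,\qquad (F*G)(z)=\int F(x)G(x+z)\,dx.
\]
Then $\calF$ is an involution that preserves $\|\cdot\|_2$ and exchanges products with convolutions. For $x=(a,b)$ let $\phi(x)=(-1)^{a\cdot b}$. Since $\phi(x+y)=\phi(x)\phi(y)\chi_y(x)$ and $\int\phi=1$, we have $\calF\phi=\phi$.

\subsection{Weyl operators and Bell sampling}
The Weyl operator $W_x=i^{a\cdot b}X^aZ^b$ is Hermitian and has transpose $\phi(x)W_x$. For an operator $Y$ let $\widehat Y(x)=\Tr(YW_x)$. Then $Y=\int\widehat Y(x)W_x\,dx$ and $\|Y\|_{\mathrm{HS}}=\|\widehat Y\|_2$. From $W_xW_yW_x=\chi_x(y)W_y$ we get
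\begin{equation}\label{eq:conj}
\Tr(Y^\dagger W_xYW_x)=\calF(|\widehat Y|^2)(x).
\end{equation}
For the unknown state we write $\Psi=\ket{\psi}\bra{\psi}$ and
\[
w=\widehat\Psi,\qquad M=w^2,\qquad A=M*M,\qquad B=M*M*M.
\]
By~\eqref{eq:conj}, $\calF M=M$. Hence $A=\calF(M^2)$ and $B=\calF(M^3)$. The functions $M,A,B$ are probability densities with values in $[0,1]$. The first two are the densities of $p_\Psi$ and $q_\Psi$, and $A(0)=\|\psi\|_{U^3}^8$.

A \emph{Bell sample} is the outcome $y$ of measuring $\ket{\psi}^{\otimes2}$ in the basis $(W_y\otimes I)\ket{\Phi^+}$, where $\ket{\Phi^+}=N^{-1/2}\sum_u\ket{u,u}$. The following facts are standard (see~\cite{GNW21,HLK24}).

\begin{fact}\label{fact:bell}
Let $y_1,y_2,\dots$ be independent Bell samples, and put $\lambda=\phi M$.
\begin{enumerate}[(a)]
\item $\Exp[\chi_{y_1}(x)]=\lambda(x)$.
\item For $j\ge1$, the sum $y_1+\dots+y_j$ has density at most $1$. For $j=2$ its density is $A$.
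\item $\Exp[\phi(x+y_1)]=M(x)$ and $\Exp[\phi(x+y_1+y_2+y_3)]=B(x)$.
\end{enumerate}
\end{fact}
\begin{proof}
The basis vector with label $y$ is an eigenvector of $W_x\otimes W_x$ with eigenvalue $\phi(x)\chi_y(x)$, which gives (a). The density in (b) is therefore $\calF(\lambda^j)\le\int M^j\le1$. For odd $j$, the identity $\phi=\calF\phi$ gives $\Exp[\phi(x+y_1+\dots+y_j)]=\calF(\phi\lambda^j)(x)=\calF(M^j)(x)$, which proves (c).
\end{proof}

\subsection{Self-dual codes}\label{sec:codes}
Let $T\subseteq\FF_2^E$ be self-dual of length $2k$. All its words have even weight, so it contains the all-ones word. Let $h_e\in\FF_2^k$ be the columns of a generator matrix. By self-duality, the codewords have two descriptions. They are the linear dependencies among the $h_e$, and they are the sets $\{e:\ell(h_e)=1\}$ for linear functionals $\ell$. We call a set of legs \emph{independent}, a \emph{basis} or a \emph{circuit} if its vectors $h_e$ are independent, a basis or minimally dependent. Thus circuits are minimal nonzero codewords.

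A family of vectors spanning a space $U$ is \emph{irreducible} if it is not contained in $U_1\cup U_2$ for any decomposition $U=U_1\oplus U_2$ into nonzero subspaces. We allow zero vectors and repetitions. The following is Whitney's criterion for matroid connectivity.

\begin{fact}[{\cite[Sections~4.1--4.2]{Oxl11}}]\label{fact:whitney}
Any two nonzero members of an irreducible family lie in a common circuit.
\end{fact}

If $T$ is connected, then $(h_e)$ is irreducible and has no zero member, so any two legs lie in a common circuit. A codeword of weight two splits off as a direct summand. Hence, if $T$ is connected and $k>1$, every circuit has at least four legs.

For $S\subseteq E$, let $T_S$ be the subcode of words supported in $S$. The projection of $T$ to $\FF_2^S$ is $(T_S)^\perp$ and has kernel $T_{E\setminus S}$, so
\begin{equation}\label{eq:dims}
\dim T_S-\dim T_{E\setminus S}=|S|-k.
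\end{equation}
Give each leg an $n$-qubit register, and define
\[
\bra{T}=\sum_{u\in T^{(n)}}\bra{u},\qquad F_S=\sum_{u\in T^{(n)}}\ket{u_{E\setminus S}}\bra{u_S}.
\]
Then $\Lambda_T(\psi)$ is the value of $\bra{T}$ on the product vector with $\ket{\psi}$ on each leg of $E^+$ and $\ket{\psi^\star}$ on each leg of $E^-$. For vectors $\xi$ on $S$ and $\xi'$ on $E\setminus S$, Cauchy--Schwarz gives
\begin{equation}\label{eq:flat}
|\langle T\ket{\xi\otimes\xi'}|\le\|F_S\xi\|\,\|\xi'\|.
\end{equation}
If $S$ is a basis, then so is its complement by~\eqref{eq:dims}, and $F_S$ is a permutation matrix. Therefore $|\Lambda_T(\psi)|\le1$ for every state.

\section{Gowers norms and pattern averages}

\subsection{Properties of the Weyl distribution}

\begin{lemma}\label{lem:key}
For every function $F\ge0$ on $\FF_2^{2n}$,
\[
\Big(\int F\,|w|^3\Big)^2\le\int F^2A.
\]
\end{lemma}
\begin{proof}
The Hermitian operator $H=\int F(x)|w(x)|\,W_x\otimes W_x\,dx$ has expectation $\int F|w|^3$ in the state $\ket{\psi}^{\otimes2}$. The square of this number is at most the expectation of $H^2$. Since $(W_xW_y)^{\otimes2}=\pm W_{x+y}^{\otimes2}$, that expectation is at most
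\begin{align*}
&\iint F(x)|w(x)|\,F(y)|w(y)|\,M(x+y)\,dx\,dy\\
&\qquad\le\iint\frac{F(x)^2M(y)+F(y)^2M(x)}{2}\,M(x+y)\,dx\,dy=\int F^2A.\qedhere
\end{align*}
\end{proof}

Note that $A(x)\ge M(x)/N$, so $A$ is positive wherever $M$ is. We read $0/0$ as $0$.

\begin{corollary}\label{cor:key}
For every state, every $\tau>0$ and every $z\in\FF_2^{2n}$,
\[
\text{(a) }\int\frac{M^3}{A}\le1,\qquad\text{(b) }\int_{\{A<\tau\}}M^2\le\sqrt\tau,\qquad\text{(c) }A(z)^2\le B(z).
\]
\end{corollary}
\begin{proof}
For (a) take $F=|w|^3/A$, and for (b) take $F=|w|\mathbf{1}_{\{A<\tau\}}$. For (c), the inequality $2s^2t^2\le s^3t+st^3$ for $s,t\ge0$ gives $A(z)\le\int|w(x+z)|\,|w(x)|^3dx$. Now take $F(x)=|w(x+z)|$.
\end{proof}

At $z=0$, part (c) is the lower bound on the proxy proved in~\cite{AD25}.

\subsection{Properties of pattern averages}

\begin{lemma}\label{lem:count}
Partition the legs of a pattern $T$ into blocks $b$, place a vector $\xi_b$ on each block, and let $J$ be the union of the blocks that have more than one leg. Suppose that a circuit $c$ is the only nonzero codeword supported in $J\cup c$. Then
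\[
\Big|\bra{T}\bigotimes_b\ket{\xi_b}\Big|^2\le\int\prod_b\big|\bra{\xi_b}W_x^{\otimes(b\cap c)}\ket{\xi_b}\big|\,dx,
\]
where $W_x^{\otimes(b\cap c)}$ acts as $W_x$ on each leg of $b\cap c$ and trivially on the rest of $b$. If all blocks are single legs, the hypothesis holds for every circuit.
\end{lemma}
\begin{proof}
Pick $e\in c$. The set $(J\cup c)\setminus\{e\}$ is independent. Extend it to a basis and add $e$, obtaining a set $S\supseteq J\cup c$ of size $k+1$ with $T_S=\{0,c\}$. By~\eqref{eq:dims}, $T_{E\setminus S}=0$.

Thus $F_S\ket{u}$ is a computational basis vector if $\sum_{e'\in c}u_{e'}=0$, and is zero otherwise. Two such tuples $u$ have the same image exactly when one is obtained from the other by adding a common string to all legs of $c$. Consequently
\[
F_S^\dagger F_S=\Big(\sum_{a\in\FF_2^n}(X^a)^{\otimes c}\Big)\Big(\frac1N\sum_{a'\in\FF_2^n}(Z^{a'})^{\otimes c}\Big),
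\]
which is $\int W_x^{\otimes c}\,dx$ up to a sign in each term. No block is split by $S$, so the lemma follows from~\eqref{eq:flat}.
\end{proof}

We use~\eqref{eq:gowers} to define $\|\cdot\|_{U^3}$ for unnormalized vectors as well. The next corollary is a generalized von Neumann inequality. It is related to the bound $|\Lambda_T(\psi)|\le\|\psi\|_{U^3}^8$ that~\cite[Theorem~2]{BL25} proves for nontrivial patterns of charge zero.

\begin{corollary}\label{cor:lip}
If $T$ has length $2k$, then $|\Lambda_T(\psi)-\Lambda_T(\psi')|\le2k\,\|\psi-\psi'\|_{U^3}$ for all unit vectors $\psi,\psi'$.
\end{corollary}
\begin{proof}
Since all averages have modulus at most $1$, we may assume that $T$ is connected. If $k=1$, then~\eqref{eq:mod4} forces $\Lambda_T(\psi)=\langle\psi\ket{\psi}=1$, and likewise for $\psi'$.

Otherwise, replace $\psi$ by $\psi'$ one leg at a time. Each of the $2k$ differences has $\psi-\psi'$, or its conjugate, on one leg and unit vectors on the others. Apply Lemma~\ref{lem:count} to a circuit through that leg. The factor of this leg has $L^4$ norm $\|\psi-\psi'\|_{U^3}^2$. The circuit has at least two other legs, whose factors have $L^2$ and $L^4$ norms at most $1$, and all remaining factors are at most $1$ pointwise. H\"older's inequality with exponents $4,4,2$ finishes the proof.
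\end{proof}

\subsection{Computing the Gowers-\texorpdfstring{$3$}{3} norm from optimally many copies}

Draw $K$ from the Poisson distribution with mean $m\ge1$, and take Bell samples $y_1,\dots,y_K$. For a real polynomial $g$ define
\[
Z_g=\sum_{I\subseteq[K]}\frac{g^{(|I|)}(0)}{m^{|I|}}\ \phi\Big(\sum_{i\in I}y_i\Big).
\]
In this subsection, $\|g\|_\infty$ is the maximum of $|g|$ on $[-1,1]$.

\begin{lemma}\label{lem:var}
With $\lambda=\phi M$, we have
\[
\Exp[Z_g]=\int\phi\cdot g(\lambda),\qquad
\mathrm{Var}(Z_g)\le\sum_{j\ge1}\frac{\big(|g^{(j)}(0)|+\|g^{(j+1)}\|_\infty\big)^2}{j!\,m^j}.
\]
\end{lemma}
\begin{proof}
Let $\widetilde g(x)=\sum_{I\subseteq[K]}g^{(|I|)}(0)\,m^{-|I|}\prod_{i\in I}\chi_{y_i}(x)$. Since $\calF\phi=\phi$, we have $Z_g=\int\phi\,\widetilde g$. Fact~\ref{fact:bell}(a) and the Poisson generating function give
\[
\Exp\prod_{i\le K}\Big(1+\frac{s\chi_{y_i}(x)}{m}\Big)\Big(1+\frac{t\chi_{y_i}(x')}{m}\Big)
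=e^{s\lambda(x)}\,e^{t\lambda(x')}\sum_{j\ge0}\frac{s^jt^j\lambda(x+x')^j}{j!\,m^j}.
\]
Comparing coefficients of $s$ and $t$, we obtain $\Exp[\widetilde g(x)]=g(\lambda(x))$ and
\[
\Exp[\widetilde g(x)\widetilde g(x')]=\sum_{j\ge0}\frac{\lambda(x+x')^j}{j!\,m^j}\,g^{(j)}(\lambda(x))\,g^{(j)}(\lambda(x')).
\]
The first identity gives the mean. Put $G_j=\phi\cdot g^{(j)}(\lambda)$, multiply the second identity by $\phi(x)\phi(x')$, and integrate. The term $j=0$ is $(\Exp Z_g)^2$, so
\[
\mathrm{Var}(Z_g)=\sum_{j\ge1}\frac{1}{j!\,m^j}\Exp\big[(\calF G_j)(\zeta_j)^2\big],
\]
where $\zeta_j$ is a sum of $j$ independent Bell samples.

Write $G_j=g^{(j)}(0)\phi+H_j$. By the mean value theorem $|H_j|\le\|g^{(j+1)}\|_\infty M$, so $\|\calF H_j\|_2=\|H_j\|_2\le\|g^{(j+1)}\|_\infty$. Now $\calF G_j=g^{(j)}(0)\phi+\calF H_j$. The first summand has constant modulus, and $\zeta_j$ has density at most $1$ by Fact~\ref{fact:bell}(b). Hence
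\[
\Exp\big[(\calF G_j)(\zeta_j)^2\big]^{1/2}\le|g^{(j)}(0)|+\|g^{(j+1)}\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gowers}]
We must estimate $\int M^2=\int\phi\,\lambda|\lambda|$. Let $R=\sqrt m$ and consider the entire function
\[
g_*(s)=\frac4\pi\int_0^R\frac{ts-\sin(ts)}{t^3}\,dt.
\]
With $R=\infty$ the right side would equal $s|s|$. Since $|ts-\sin(ts)|\le2t|s|$, we get $\big|g_*(s)-s|s|\big|\le3|s|/R$. As $\int|\lambda|=1$, it follows that
\[
\Big|\int\phi\cdot g_*(\lambda)-\int M^2\Big|\le\frac{3}{\sqrt m}.
\]
Next, $g_*(0)=g_*'(0)=0$, and $g_*''(s)=\frac4\pi\int_0^R\sin(ts)\,dt/t$ has modulus at most $3$ because the sine integral is bounded by $2$. Differentiating further gives $\|g_*^{(j)}\|_\infty\le3R^{j-2}$ for all $j\ge2$. So the series in Lemma~\ref{lem:var}, evaluated at $g_*$, is at most
\[
\sum_{j\ge1}\frac{36R^{2j-2}}{j!\,m^j}\le\frac{62}{m}.
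\]

Let $g$ be a Taylor polynomial of $g_*$ at $0$. As its degree grows, each derivative $g^{(j)}$ converges uniformly on $[-1,1]$ to $g_*^{(j)}$ and stays bounded by $3R^je^R$. By dominated convergence, the series for $g$ tends to the series for $g_*$. Moreover $|g(s)-g_*(s)|\le\|g'-g_*'\|_\infty|s|$. Hence some degree, depending only on $m$, gives
\[
\Exp\big[(Z_g-\|\psi\|_{U^3}^8)^2\big]\le72/m.
\]
Take $m=\lceil432/\eps^2\rceil$, and abort if $K>2m$. By Chebyshev's inequality the total failure probability is at most $1/6+1/m<1/3$.

For the lower bound, consider the states $(\cos t\ket0+\sin t\ket1)\ket{0^{n-1}}$, which equal their own conjugates. On them~\eqref{eq:gowers} is $1-\frac14\sin^2(4t)$, which has nonzero derivative at $t=\pi/16$. An $\eps$-estimator therefore distinguishes two states of fidelity $1-O(\eps^2)$, and this takes $\Omega(1/\eps^2)$ copies.
\end{proof}

\section{An efficient estimator for balanced patterns}

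This section treats a single component.

\begin{theorem}\label{thm:connected}
Let $T$ be a connected pattern with $|E^+|=|E^-|=k$. Then $\Lambda_T(\psi)$ can be $\eps$-estimated from $(k/\eps)^{O(k)}$ copies of $\ket{\psi}$ in time $n\cdot(k/\eps)^{O(k)}$.
\end{theorem}

The proof rests on three statements.
\begin{enumerate}[(1)]
\item The density $A$ of the Weyl distribution can be estimated at any given point.
\item There are pairs of legs, well connected to one another, such that placing Weyl operators on them turns $\Lambda_T$ into the expectation of a unitary.
\item On these pairs, the Pauli coefficients at points where $A$ is small can be damped at little cost.
\end{enumerate}

\subsection{Proving item 1: Evaluating the Weyl distribution}

\begin{theorem}\label{thm:density}
Given $z\in\FF_2^{2n}$ and $\kappa\in(0,1/2)$, one can use $\poly(1/\kappa)$ Bell samples and $n\cdot\poly(1/\kappa)$ time to compute a number $\widetilde A$ with $\Exp|\widetilde A-A(z)|\le\kappa$.
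\end{theorem}

Since $A(z)=\Exp_{x\sim p_\Psi}[M(x+z)]$, we would like to reweight samples from $q_\Psi$ so that they imitate $p_\Psi$. The ideal weights are unknown. However, the Fourier transform of the target density is $M$, which we can evaluate, and so we can fit the weights by regression. The idea is in the spirit of kernel mean matching~\cite{HSGBS06}. For the error to tend to zero, we must first thin out the samples where $A$ is large.

\paragraph{The filter.} Fix $\theta\in(0,1)$. Given $x$, use Fact~\ref{fact:bell}(c) to obtain $\lceil\theta^{-4}\rceil$ independent signs with mean $B(x)$, and let $\widetilde B$ be their average. Accept $x$ with probability $\theta/\sqrt D$, where $D=\max(\widetilde B,\theta^2)$. Let $\acc(x)$ be the overall probability of acceptance, and put $\nu=\acc\cdot A$.

\begin{claim}\label{claim:filter}
We have $\nu\le2\theta$ everywhere. Moreover, there is a set $G\subseteq\FF_2^{2n}$ such that $\varrho=M\mathbf{1}_G/\nu$ and $r=M-\varrho\nu=M\mathbf{1}_{G^c}$ satisfy
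\[
\int\varrho^2\nu\le2\theta^{-2},\qquad\int r^2\le2\theta^2.
\]
\end{claim}
\begin{proof}
We have $\Exp|\widetilde B-B|\le\theta^2$. From $\sqrt B\le\sqrt D+|\widetilde B-B|^{1/2}$ and $\theta/\sqrt D\le1$ we get $\acc\cdot\sqrt B\le2\theta$. Corollary~\ref{cor:key}(c) then gives $\nu\le2\theta$. In the other direction, $\Exp[D]\le B+2\theta^2$, so Jensen's inequality gives $\acc\ge\theta/\sqrt{B+2\theta^2}$.

Let $G=\{M^2>\theta^2(M+B)\}$. Then $\int r^2\le\theta^2\int(M+B)=2\theta^2$. On $G$, both $B$ and $\theta^2$ are less than $M^2/\theta^2$, so $\acc\ge\theta^2/(2M)$. By Corollary~\ref{cor:key}(a),
\[
\int\varrho^2\nu=\int_G\frac{M^2}{\acc\cdot A}\le\frac{2}{\theta^2}\int\frac{M^3}{A}\le\frac{2}{\theta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $m=\lceil\theta^{-5}\rceil$. Draw $x_1,\dots,x_m,x'_1,\dots,x'_m$ independently with density $A$. Run the filter on each of them with fresh samples, and let $\sigma_i,\sigma'_j\in\{0,1\}$ record acceptance. Define an $m\times m$ matrix and two vectors by
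\[
\Gamma_{ij}=\frac{\sigma_i\sigma'_j\,(-1)^{[x_i,x'_j]}}{m},\qquad u_i=\frac{\sigma_iM(x_i+z)}{\sqrt m},\qquad v_j=\frac{\sigma'_jM(x'_j)}{\sqrt m}.
\]
Let $\widetilde u,\widetilde v$ be obtained by replacing each value of $M$ with its empirical estimate from $m$ further Bell samples. Then $\Exp\|\widetilde u-u\|^2$ and $\Exp\|\widetilde v-v\|^2$ are at most $1/m$. The algorithm outputs
\[
\widetilde A=\widetilde\alpha^{\top}\widetilde u,\qquad\text{where}\qquad\widetilde\alpha=(\Gamma\Gamma^{\top}+\theta^5I)^{-1}\Gamma\widetilde v.
\]

For the analysis only, define
\[
\alpha_i=\frac{\sigma_i\varrho(x_i)}{\sqrt m},\qquad\beta_j=\frac{\sigma'_j\varrho(x'_j)\chi_z(x'_j)}{\sqrt m}.
\]
By Claim~\ref{claim:filter}, $\Exp\|\alpha\|^2$ and $\Exp\|\beta\|^2$ are at most $2\theta^{-2}$. For a fixed $y$, the average $\frac1m\sum_i\sigma_i\varrho(x_i)\chi_y(x_i)$ has mean $\calF(\varrho\nu)(y)=M(y)-(\calF r)(y)$ and variance at most $2\theta^{-2}/m\le2\theta^3$. Applying this with $y=x'_j$ gives
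\[
\Exp\|\Gamma^{\top}\alpha-v\|^2\le\int\nu\,(\calF r)^2+2\theta^3\le2\theta\cdot2\theta^2+2\theta^3=6\theta^3.
\]
Exchanging the roles of the two samples and taking $y=x_i+z$ gives $\Exp\|\Gamma\beta-u\|^2\le6\theta^3$ in the same way. Both bounds remain $O(\theta^3)$ when $u,v$ are replaced by $\widetilde u,\widetilde v$.

The vector $\widetilde\alpha$ minimizes $\|\Gamma^{\top}\alpha'-\widetilde v\|^2+\theta^5\|\alpha'\|^2$ over all $\alpha'$. Comparison with $\alpha'=\alpha$ yields
\[
\Exp\|\Gamma^{\top}\widetilde\alpha-\widetilde v\|^2=O(\theta^3),\qquad\Exp\|\widetilde\alpha\|^2=O(\theta^{-2}).
\]
Now write
\[
\widetilde A-v^{\top}\beta=\widetilde\alpha^{\top}(\widetilde u-\Gamma\beta)+(\Gamma^{\top}\widetilde\alpha-\widetilde v)^{\top}\beta+(\widetilde v-v)^{\top}\beta.
\]
By Cauchy--Schwarz, each term on the right has expected modulus $O(\theta^{-1}\theta^{3/2})=O(\sqrt\theta)$. Finally, $v^{\top}\beta$ is an average of $m$ independent terms. Its variance is at most $2\theta^3$, and its mean $\int_GM^2\chi_z$ is within $2\theta^2$ of $\calF(M^2)(z)=A(z)$.

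Altogether $\Exp|\widetilde A-A(z)|=O(\sqrt\theta)$, so it suffices to take $\theta$ to be a small constant times $\kappa^2$. The algorithm uses $O(\theta^{-9})$ Bell samples, $\poly(1/\theta)$ operations on $2n$-bit strings, and one $m\times m$ linear system.
\end{proof}

\subsection{Proving item 2: Choosing the pairs of legs}

We need a linear-algebraic form of a standard fact about contracting elements of connected matroids (compare~\cite[Section~4.3]{Oxl11}). We include a proof.

\begin{lemma}\label{lem:contract}
Let an irreducible family span the $\FF_2$-space $U$, and let $\ell$ be a nonzero linear functional on $U$. Then the family has a member $h$ with $\ell(h)=1$ such that the image of the family in $U/\langle h\rangle$ is irreducible.
\end{lemma}
\begin{proof}
Suppose not. Then every member $h$ with $\ell(h)=1$ has a \emph{split}: a pair of subspaces $U_1,U_2$ of dimension at least $2$, whose union contains the family, with $U_1+U_2=U$ and $U_1\cap U_2=\langle h\rangle$. Each $U_i$ is spanned by the members that it contains. Choose $h$ and its split so that $\dim U_1$ is as small as possible.

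Some member $h'\in U_1\setminus\langle h\rangle$ has $\ell(h')=1$, since otherwise $U=(U_1\cap\ker\ell)\oplus U_2$ would contradict irreducibility. Note that $h'\notin U_2$. Let $U_1',U_2'$ be a split of $h'$, labelled so that $h\in U_2'$.

The spaces $U_2\cap U_1'$ and $U_2\cap U_2'$ meet trivially, and together they contain every member in $U_2$. So $U_2$ is their direct sum. As $h$ lies in the second of them, a dimension count gives
\[
U=(U_2\cap U_1')\oplus\big(U_1+(U_2\cap U_2')\big).
\]
Every member lies in one of these two summands, so irreducibility forces $U_2\cap U_1'=0$. Hence $U_2\subseteq U_2'$, and the inclusion is strict because $h'\in U_2'$. It follows that $\dim U_1'<\dim U_1$, a contradiction.
\end{proof}

For the rest of this section, $T$ is as in Theorem~\ref{thm:connected}. By~\eqref{eq:dims}, the codes $T_{E^+}$ and $T_{E^-}$ have the same dimension $d$. They are self-orthogonal, so $d\le k/2$.

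\begin{lemma}\label{lem:pairs}
There are sets of legs $I=\{e_1,\dots,e_d\}\subseteq E^+$ and $I'=\{e'_1,\dots,e'_d\}\subseteq E^-$ with the following properties, where $J_j=\{e_1,e'_1,\dots,e_j,e'_j\}$.
\begin{enumerate}[(a)]
\item The restriction maps $T_{E^+}\to\FF_2^{I}$ and $T_{E^-}\to\FF_2^{I'}$ are bijections.
\item For each $j\in[d]$, some circuit $c_j\supseteq\{e_j,e'_j\}$ is the only nonzero codeword supported in $J_j\cup c_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_j=\FF_2^k/\langle h_e:e\in J_j\rangle$. We choose the pairs in order, keeping $J_j$ independent and the image of $(h_e)$ in $V_j$ irreducible. This holds for $j=0$.

Let $1\le j\le d$. By dimension, there is a nonzero word $t_j\in T_{E^+}$ that vanishes on $e_1,\dots,e_{j-1}$. It also vanishes on $E^-$, so its functional descends to a nonzero functional on $V_{j-1}$. Lemma~\ref{lem:contract} gives $e_j\in t_j$ such that the family stays irreducible modulo $h_{e_j}$. Likewise, there is a nonzero $t'_j\in T_{E^-}$ that vanishes on $e'_1,\dots,e'_{j-1}$. Its functional descends to $V_{j-1}/\langle h_{e_j}\rangle$, and a second application of the lemma gives $e'_j\in t'_j$. This completes the inductive step.

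The words $t_j$ form a triangular matrix with unit diagonal on $I$, and so do the $t'_j$ on $I'$. This proves (a).

For (b), the images of $h_{e_j}$ and $h_{e'_j}$ in $V_{j-1}$ are nonzero. By Fact~\ref{fact:whitney}, the legs $e_j,e'_j$ lie in a circuit $c$ of the quotient family. This circuit contains no zero vector, so it avoids $J_{j-1}$. The set $J_{j-1}\cup c$ has rank $|J_{j-1}|+|c|-1$, and hence supports exactly one nonzero codeword $c_j$, which must be a circuit. Since $J_{j-1}$ is independent, $c_j\cap c$ is a nonempty dependency in $V_{j-1}$, so it is all of $c$. Thus $c_j$ contains $e_j,e'_j$, and $J_j\cup c_j=J_{j-1}\cup c$.
\end{proof}

To \emph{place} an operator $Y$ on the pair $(e_j,e'_j)$ means to put the vector $\ket{Y}=\sum_{u,u'}\bra{u}Y\ket{u'}\,\ket{u,u'}$ on those two legs. In particular, placing $\Psi$ puts $\ket{\psi}\ket{\psi^\star}$ there. Let $\Lambda[Y_1,\dots,Y_d]$ be the value of $\bra{T}$ when $Y_j$ is placed on the $j$th pair and the other legs carry $\ket{\psi}$ or $\ket{\psi^\star}$ as usual. This expression is multilinear, and $\Lambda[\Psi,\dots,\Psi]=\Lambda_T(\psi)$.

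\begin{lemma}\label{lem:unitary}
For any $x_1,\dots,x_d\in\FF_2^{2n}$, one can compute in time $n\cdot\poly(k)$ a circuit for a unitary $U$ such that
\[
\calE(x_1,\dots,x_d):=\Lambda[W_{x_1},\dots,W_{x_d}]=\bra{\psi}^{\otimes(k-d)}\,U\,\ket{\psi}^{\otimes(k-d)}.
\]
\end{lemma}
\begin{proof}
Write $x_j=(a_j,b_j)$. By the definition of $W_{x_j}$, the identity holds with
\[
U=\sum_{u}\ \prod_{j=1}^d i^{a_j\cdot b_j}(-1)^{b_j\cdot u_{e'_j}}\ \ket{u_{E^-\setminus I'}}\bra{u_{E^+\setminus I}},
\]
where $u$ ranges over the elements of $T^{(n)}$ with $u_{e_j}+u_{e'_j}=a_j$ for all $j$.

Consider the linear map $c\mapsto\big(c|_{E^+\setminus I},\,(c_{e_j}+c_{e'_j})_{j\in[d]}\big)$ from $T$ to $\FF_2^k$. A word $c$ in its kernel is supported in $I\cup E^-$ and is orthogonal to $T_{E^+}$, so it vanishes on $I$ by Lemma~\ref{lem:pairs}(a). Then $c$ lies in $T_{E^-}$ and vanishes on $I'$, so $c=0$. The map is therefore a bijection. By symmetry, the same holds with $E^-\setminus I'$ in place of $E^+\setminus I$.

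It follows that $u$ is an affine function of $u_{E^+\setminus I}$, and that $u_{E^+\setminus I}\mapsto u_{E^-\setminus I'}$ is an affine bijection, acting separately on each of the $n$ bit positions. So $U$ is a known phase times a product of $O(nk^2)$ gates of types $X$, $Z$ and CNOT.
\end{proof}

\subsection{Proving item 3: Damping the rare Pauli coefficients}

\begin{lemma}\label{lem:damp}
Let $\tau>0$, and define $Y$ by $\widehat Y=wA/\max(A,\tau)$. Then
\[
\big|\Lambda_T(\psi)-\Lambda[Y,\dots,Y]\big|\le d\,\tau^{1/8}.
\]
\end{lemma}
\begin{proof}
We may assume $d\ge1$, so that $k>1$. Put $\Delta=\Psi-Y$. Both $|\widehat Y|$ and $|\widehat\Delta|$ are at most $|w|$, and $\widehat\Delta$ is supported on $\{A<\tau\}$. Hence $\|\widehat Y\|_2,\|\widehat Y\|_4\le1$, and $\|\widehat\Delta\|_4\le\tau^{1/8}$ by Corollary~\ref{cor:key}(b).

By telescoping, it suffices to show that
\[
\big|\Lambda[Y,\dots,Y,\Delta,\Psi,\dots,\Psi]\big|\le\|\widehat\Delta\|_4,
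\]
where $\Delta$ is in position $j$. Apply Lemma~\ref{lem:count} with the circuit $c_j$ of Lemma~\ref{lem:pairs}(b), taking as blocks the first $j$ pairs and all remaining single legs. By~\eqref{eq:conj}, the factor of the $j$th pair is $|\calF(|\widehat\Delta|^2)(x)|$, whose $L^2$ norm is $\|\widehat\Delta\|_4^2$. Every other factor is at most $1$ pointwise.

Since $|c_j|\ge4$, at least one other block meets $c_j$. We check that its factor has $L^2$ norm at most~$1$.
\begin{itemize}
\item For a single leg, the factor is $|w|$.
\item For a pair with both legs in $c_j$, the factor is $|\calF(|\widehat Y|^2)|$, of norm $\|\widehat Y\|_4^2\le1$.
\item For a pair with one leg in $c_j$, the factor is $|\Tr(YY^\dagger W_x)|$ or $|\Tr(Y^\dagger YW_x)|$. Its norm is $\|YY^\dagger\|_{\mathrm{HS}}\le\|Y\|_{\mathrm{HS}}^2\le1$.
\end{itemize}
By Cauchy--Schwarz, the integral in Lemma~\ref{lem:count} is at most $\|\widehat\Delta\|_4^2$, as required.
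\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
By Lemma~\ref{lem:unitary}, Hadamard tests for the real and imaginary parts give a random variable $\eta\in\{\pm1\pm i\}$ with mean $\calE(x_1,\dots,x_d)$, at a cost of at most $2k$ copies. If $d=0$, then $\calE=\Lambda_T(\psi)$ and we are done.

Otherwise set $\tau=(\eps/(3d))^8$ and $\kappa=\eps\tau^{d+1}/(3d)$. Expanding each $Y$ in Weyl operators gives
\[
\Lambda[Y,\dots,Y]=\Exp_{x_1,\dots,x_d\sim q_\Psi}\Big[\calE(x_1,\dots,x_d)\prod_{j=1}^d\frac{w(x_j)}{\max(A(x_j),\tau)}\Big],
\]
and by Lemma~\ref{lem:damp} this is within $\eps/3$ of $\Lambda_T(\psi)$. One trial of the algorithm proceeds as follows, with fresh copies at every step.
\begin{enumerate}
\item Draw $x_1,\dots,x_d$ independently from $q_\Psi$, using Fact~\ref{fact:bell}(b).
\item For each $j$, measure $W_{x_j}$ to get a sign $s_j$, and compute an estimate $\widetilde A_j$ of $A(x_j)$ by Theorem~\ref{thm:density}.
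\item Obtain $\eta$ as above and return $\eta\prod_j s_j/\max(\widetilde A_j,\tau)$.
\end{enumerate}
Conditioned on the $x_j$, the factors in the last step are independent. The function $t\mapsto1/\max(t,\tau)$ is bounded by $\tau^{-1}$ and is $\tau^{-2}$-Lipschitz. Hence the mean of a trial is within $d\kappa\tau^{-d-1}=\eps/3$ of $\Lambda[Y,\dots,Y]$.

Each trial has modulus at most $\sqrt2\,\tau^{-d}$. So the average of $O(\tau^{-2d}\eps^{-2})$ trials is within $\eps/3$ of its mean, with any desired constant probability. Since $d\le k/2$, the resource bounds follow.
\end{proof}

\section{The dichotomy}

\subsection{A lower bound from hidden phases}

Fix a power of two $L$ and a state $\ket{v}$ on $n_0\ge0$ qubits, and let $n'=n-n_0-\log_2L$. Choose independent uniformly random matrices $Q_0,\dots,Q_{L-1}\in\FF_2^{n'\times n'}$, and define
\[
\ket{s_j}=2^{-n'/2}\sum_{u\in\FF_2^{n'}}(-1)^{u^\top Q_ju}\ket{u},\qquad
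\ket{\psi_\vartheta}=\frac1{\sqrt L}\sum_{j=0}^{L-1}e^{ij\vartheta}\ket{j}\ket{v}\ket{s_j}.
\]
Averages over random quadratic phases also underlie the lower bounds of~\cite{AAGW26,CCLW26}. Here we use them to hide $\vartheta$.

\begin{lemma}\label{lem:hide}
For every $\vartheta$, the states $\Exp_Q[(\ket{\psi_\vartheta}\bra{\psi_\vartheta})^{\otimes t}]$ and $\Exp_Q[(\ket{\psi_0}\bra{\psi_0})^{\otimes t}]$ have trace distance at most $2^{1+(t-n')/2}$.
\end{lemma}
\begin{proof}
We ignore the fixed factor $\ket{v}$, and index basis vectors by tuples $(j_i,u_i)_{i\in[t]}$. Let $\Pi$ project onto the tuples in which $u_1,\dots,u_t$ are linearly independent. All amplitudes of $\ket{\psi_\vartheta}^{\otimes t}$ have the same modulus, so $\Pi$ removes squared norm at most $2^{t-n'}$. Projecting therefore changes each of the two mixed states by at most $2\cdot2^{(t-n')/2}$ in trace norm. It remains to show that the projected mixture does not depend on $\vartheta$.

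After averaging over $Q$, its entry at $(j_i,u_i)_i$ and $(j'_i,u'_i)_i$ vanishes unless
\[
\sum_{i:\,j_i=j}u_iu_i^\top=\sum_{i:\,j'_i=j}u'_i{u'_i}^\top\qquad\text{for every }j.
\]
By linear independence, the rank of each side is its number of terms. So every label occurs equally often in $(j_i)$ and in $(j'_i)$, and the phase $\exp\big(i\vartheta\sum_i(j_i-j'_i)\big)$ equals $1$.
\end{proof}

\begin{lemma}\label{lem:branches}
Let $C$ be a connected pattern of length $2\ell$ and charge $\Delta$. As $n\to\infty$,
\[
\Lambda_C(\psi_\vartheta)\longrightarrow L^{-\ell}\,\Lambda_C(v)\sum_{j=0}^{L-1}e^{ij\vartheta\Delta}\qquad\text{in probability.}
\]
\end{lemma}
\begin{proof}
Expand $\Lambda_C(\psi_\vartheta)$ over the $L^{2\ell}$ ways to assign a label $j_e$ to each leg. Each term factors over the three registers. The first register contributes $0$ or $1$, and the second contributes $\Lambda_C(v)$.

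Suppose that all labels equal $j$. The first register contributes $1$, because $C$ contains the all-ones word. So does the third, because $|C^{(n')}|=2^{n'\ell}$ and self-orthogonality gives $\sum_eu_e^\top Q_ju_e=0$ for every $u\in C^{(n')}$. These terms add up to the stated limit.

Suppose instead that two legs have labels $j\ne j'$. They lie in a common circuit. The modulus of $\bra{s_j}W_{(a,b)}\ket{s_j}$ is $1$ if $b=(Q_j+Q_j^\top)a$ and $0$ otherwise. By Lemma~\ref{lem:count}, the squared modulus of the third factor is at most
\[
2^{-n'}\,\big|\{a:(D+D^\top)a=0\}\big|,\qquad D=Q_j+Q_{j'}.
\]
For $a\ne0$, the vector $(D+D^\top)a$ is uniform on $a^\perp$. So this bound has expectation at most $3\cdot2^{-n'}$, and the term tends to $0$ in probability.
\end{proof}

We use the two lemmas as follows. Suppose that $P(\psi_0)$ and $P(\psi_\vartheta)$ converge in probability to numbers more than $2\eps$ apart. For large $n$, an $\eps$-estimator then separates the two mixtures of Lemma~\ref{lem:hide} with a gap in probability of $1/3-o(1)\ge1/4$. If it uses $t$ copies, then
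\begin{equation}\label{eq:lower}
t\ge n'-6.
\end{equation}

\subsection{A linear upper bound for every invariant}

We need two known results.

\begin{fact}[{\cite{AD25}}]\label{fact:inverse}
There are constants $c_0>0$ and $C_0\ge1$ such that every unit vector $\xi$ has fidelity at least $c_0\|\xi\|_{U^3}^{8C_0}$ with some stabilizer state.
\end{fact}

\begin{fact}[{\cite{HKP21,HKP20}}]\label{fact:shadows}
With probability $0.9$, all $4^n$ Pauli expectations of a state can be estimated within $\delta$ from $O(n/\delta^4)$ copies. With probability $0.9$, the expectations of any $m\ge2$ observables of Hilbert--Schmidt norm at most $1$ can be estimated within $\delta$ from $O(\log(m)/\delta^2)$ copies.
\end{fact}

\begin{lemma}\label{lem:learn}
From $n\cdot\poly(1/\eps)$ copies of $\ket{\psi}$ one can compute a description of a unit vector $\psi'$ such that, with probability at least $2/3$, $\min_\vartheta\|\psi-e^{i\vartheta}\psi'\|_{U^3}\le\eps$.
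\end{lemma}
\begin{proof}
We first bound the number of stabilizer states close to $\psi$. Two nonorthogonal stabilizer states $s,s'$ have fidelity $2^{-j}$, where $2^j$ is the index of the intersection of their stabilizer groups. In that case $s'$ is obtained from $s$ by projecting onto the $+1$ eigenspaces of $j$ signed Paulis. So for a given $s$ there are at most $2^{(2n+1)j}$ such $s'$.

For $t=4n+4$, the Gram matrix of the vectors $s^{\otimes t}$ therefore has absolute row sums at most $\sum_{j\ge0}2^{(2n+1)j-jt/2}=2$. Hence $\sum_s|\langle s\ket{\psi}|^{2t}\le2$, and at most $2\delta^{-t}$ stabilizer states have fidelity at least $\delta$ with $\psi$.

The algorithm estimates all Pauli expectations within $\delta$. Each $\ket{s}\bra{s}$ is an average of signed Paulis, so this gives every $|\langle s\ket{\psi}|^2$ within $\delta$. Let $\calL$ be the set of $s$ whose estimate is at least $2\delta$, and abort if $|\calL|>2\delta^{-t}$. Next, estimate $\bra{s}\Psi\ket{s'}$ within $\delta$ for all $s,s'\in\calL$, using $O(n\delta^{-2}\log(1/\delta))$ more copies. Output any unit vector $\psi'$ that is consistent within $\delta$ with all these estimates. With probability at least $0.8$, $\psi$ itself is consistent with them, and we assume this from now on.

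Put $a_s=\langle s\ket{\psi}$ and $a'_s=\langle s\ket{\psi'}$. For $s\notin\calL$, both have modulus at most $\sqrt{3\delta}$. If $\calL$ is nonempty, let $s_*\in\calL$ maximize $|a_s|$, and adjust the global phases so that $a_*=a_{s_*}$ and $a'_*=a'_{s_*}$ are nonnegative. Then $a_*\ge\sqrt\delta$ and $|a_*-a'_*|\le2\delta/a_*\le2\sqrt\delta$. For $s\in\calL$ we have $|a_sa_*-a'_sa'_*|\le2\delta$ and $|a'_s|^2\le a_*^2+2\delta\le3a_*^2$. Thus
\[
|a_s-a'_s|\le\frac{2\delta+|a'_s|\,|a_*-a'_*|}{a_*}\le6\sqrt\delta.
\]
So $\xi=\psi-\psi'$ has overlap at most $6\sqrt\delta$ with every stabilizer state. If $\xi\neq0$, then Fact~\ref{fact:inverse} applied to $\xi/\|\xi\|$ gives
\[
\|\xi\|_{U^3}\le\|\xi\|\Big(\frac{36\delta}{c_0\|\xi\|^2}\Big)^{1/(8C_0)}=O\big(\delta^{1/(8C_0)}\big),
\]
since $\|\xi\|\le2$. Take $\delta$ to be a small constant times $\eps^{8C_0}$.
\end{proof}

\subsection{Proofs of the main results}

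\begin{proof}[Proof of Theorem~\ref{thm:main}]
The invariant $P^{\bal}$ is a fixed polynomial in the averages of connected patterns of charge zero. Each of these averages has modulus at most $1$. So (i) follows from Theorem~\ref{thm:connected}.

For the upper bound in (ii), run the algorithm of Lemma~\ref{lem:learn} with error $\eps/(1+2k\sum_T|c_T|)$ and output $P(\psi')$. Since $P$ ignores global phases, Corollary~\ref{cor:lip} bounds the error by $\eps$.

For the lower bound, choose a state $v$ with $P(v)\ne P^{\bal}(v)$. Let $m(T)$ be the number of components of $T$, and consider the polynomials
\[
F(L)=\sum_Tc_T\,L^{m(T)}\Lambda_T(v),\qquad F^{\bal}(L)=\sum_{T\text{ balanced}}c_T\,L^{m(T)}\Lambda_T(v).
\]
They differ at $L=1$, so they differ at some power of two $L>2k$. Construct $\psi_\vartheta$ with this $L$ and $v$. For $\vartheta=0$, the sum in Lemma~\ref{lem:branches} equals $L$ for every component. For $\vartheta=2\pi/L$, it equals $L$ if the charge $\Delta$ is zero, and it vanishes otherwise because $|\Delta|\le2k<L$. Hence
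\[
P(\psi_0)\to L^{-k}F(L),\qquad P(\psi_{2\pi/L})\to L^{-k}F^{\bal}(L)
\]
in probability. Let $\eps_0\in(0,1/2)$ be less than half the distance between these limits. By~\eqref{eq:lower}, any $\eps_0$-estimator uses $n-O_P(1)$ copies.

The last sentence of the theorem follows because $\Lambda_T(\ket0)=1$ for every pattern, so $\Lambda_T$ is never identically zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Every pattern has charge divisible by $8$, by the classical Gauss sum argument. Indeed, let $T$ have length $2\ell$ and charge $\Delta$, and put $\iota(c)=i^{|c\cap E^+|-|c\cap E^-|}$. Summing coordinate by coordinate gives $\sum_{c\in\FF_2^E}\iota(c)=2^\ell e^{i\pi\Delta/4}$. On the other hand, $\iota(c+t)=\iota(c)(-1)^{c\cdot t}$ for $t\in T$. So every coset of $T$ other than $T$ contributes zero, and the sum is $2^\ell$. Hence $8\mid\Delta$.

An unbalanced pattern of charge zero has at least two components of nonzero charge. Each has at least $8$ legs, so the degree is at least $8$. This proves the first claim.

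Next let $\alpha$ be even and $k=2\alpha$. Since $4\mid k$,
\[
\int W_x^{\otimes k}\,dx=\sum_{a\in\FF_2^n}\ \sum_{u_1+\dots+u_k=0}\ket{u_1+a,\dots,u_k+a}\bra{u_1,\dots,u_k}.
\]
So $\int w^{k}=\Lambda_T(\psi)$, where $T$ consists of the words $(c,c)$ and $(c,c+\mathbf 1)$ with $c\in\FF_2^k$ of even weight. This is a pattern of minimum weight $4$. The words $(c,c)$ with $|c|=2$ are therefore circuits, and they link all the legs. Hence $T$ is connected, and so it is balanced.

Finally, take $L=2$ and $n_0=0$ in Lemma~\ref{lem:branches}. Then $\Cube(\psi_\vartheta)\to(1+e^{8i\vartheta})/16$. Its squared modulus tends to $1/64$ for $\vartheta=0$ and to $0$ for $\vartheta=\pi/8$. Since $1/64>2/200$, inequality~\eqref{eq:lower} gives $t\ge n-7$.
\end{proof}

\end{document}
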